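\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Tight Bounds on Completely Positive Lifts\\ of Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Training a deep linear network under a convex quadratic loss can be written exactly as a linear problem over a generalized completely positive cone. We determine how far from polyhedral the underlying base cone has to be. If $r$ is the bottleneck width and $d$ is the smaller of the input and output dimensions, then the number of second-order cone factors needed is $\Theta(r(d-r))$. The lower bound is unconditional. It allows any lifted dimension, any number of conic blocks, and any number of linear inequalities in the base cone, and it applies equally to the dimension of an arbitrary semialgebraic factor. It follows from a general obstruction to completely positive lifts, expressed through nonnegative quartic forms of bounded strength. The same obstruction shows that quadratic programs with $\ell$ quadratic constraints need $\Theta(\ell)$ second-order cones in the worst case, and it identifies exactly the families of symmetric base cones that lift every compact convex semialgebraic set.
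\end{abstract}

\section{Introduction}

We study the regularized training problem for a linear network with $N$ layers,
\begin{equation}\label{eq:train}
\min_{W_1,\dots,W_N}~ f(W_N\cdots W_1),
\qquad
f(M)=\frac{1}{2n}\|MX-Y\|^2+\|\mathcal T(M)\|^2 .
\end{equation}
Here $W_k\in\R^{d_k\times d_{k-1}}$, the columns of $X$ and $Y$ are the $n$ inputs and targets, and $\mathcal T$ is a linear map. Up to an additive constant, every strictly convex quadratic function of $M$ has this form. With $r:=\min_k d_k$ and $d:=\min\{d_0,d_N\}$, the predictors that the network can realize form the set
\[
\cM_r:=\{M\in\R^{d_N\times d_0}:\rank M\le r\}.
\]

For $\mathcal T=0$, \citet{py26} rewrote \eqref{eq:train} as a linear problem over the convex hull of the matrices $zz^\top$, where $z$ ranges over a \emph{base cone} with three semidefinite factors of order $d_0+d_N$. The data appear only in the objective. They asked whether such liftings are useful for regularized and constrained training, which reduced-rank regression does not solve. Their feasible set remains exact for every $\mathcal T$. It is, however, far more complicated than the ordinary completely positive cone, whose base cone is an orthant. This raises the question of how much of the base cone is forced by the rank constraint, and how much could be traded for a larger lifted dimension.

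We answer this question up to a constant factor. Every exact formulation needs a base cone whose nonpolyhedral part has complexity $\Omega(r(d-r))$, however large the formulation is, and a product of $O(r(d-r))$ second-order cones suffices. In particular, the base cone of \citet{py26} is optimal in order when $d_0$, $d_N$, $r$ and $d-r$ are comparable. The method is not specific to networks. It shows that generalized completely positive programs form an infinite hierarchy in expressive power.

\subsection{Related Work}

\citet{burer09} showed that quadratic programs with linear, binary and complementarity constraints have exact formulations over the ordinary completely positive cone, under a boundedness assumption. For general quadratic constraints, \citet{bd12} used second-order and semidefinite base cones. \citet{bmp16} treated unbounded feasible sets and rank constraints. In these constructions the nonpolyhedral part of the base cone grows with the problem. Our upper bound uses their technique, and our lower bound shows that such growth cannot be avoided. Exact convex formulations of wide ReLU networks were given by \citet{pe20} and, with a polyhedral base cone, by \citet{pby25}.

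The published obstructions to lifts of unlimited size that are closest to ours concern semidefinite and second-order cone programs; see \citet{fgpst22} for a survey. \citet{fawzi19} and \citet{averkov19} bounded from below the order of the blocks in a semidefinite lift. \citet{scheiderer18} proved that some convex semialgebraic sets have no semidefinite lift at all, and \citet{fawzi21} proved this for separable states. Completely positive cones are themselves such sets when the base cone is an orthant of dimension at least five \citep{bkt22} or a symmetric cone of rank at least five \citep{nishijima26}. These results therefore do not limit what generalized completely positive programs can express.

From \citet{scheiderer18} we take the idea of selecting a smooth section of the lift, testing it against the translates of a form, and reading off the lowest Taylor term. For semidefinite lifts this term is a sum of squares. Our main technical contribution is to find what replaces sums of squares over a curved base cone, including at its singular points and in the absence of strict feasibility. One step parametrizes solutions by their Lagrange multipliers, as in the work of \citet{gp05} on systems of few quadrics. We also use the notion of strength \citep{ah20}, a biquadratic form due to \citet{choi75} and \citet{tt88}, the degeneration of matrix multiplication of \citet{strassen87}, and a determinantal construction in the style of \citet{valiant79}.

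\subsection{Notation}

We write $\Sy^e$ for the real symmetric matrices of order $e$, and $B[z]:=z^\top Bz$. All norms and inner products are Euclidean or Frobenius. A \emph{cone} is a set closed under multiplication by nonnegative scalars; it need not be convex or closed. \emph{Smooth} means $C^\infty$. A \emph{form} is a homogeneous polynomial. The \emph{strength} of a real quartic form $G$ is the least $s$ such that $G=\sum_{j=1}^s a_jb_j$ with real forms $a_j,b_j$ of positive degree.

We use two standard facts \citep{bcr98,vdd98}: a surjective semialgebraic map has a semialgebraic section, and a semialgebraic map on an open ball is smooth on some smaller ball.

\section{Complexity of Exact Convex Reformulations}

To state the main result, we specify how base cones are measured and what counts as an exact formulation.

\begin{definition}\label{def:complexity}
For a cone $\K\subset\R^e$, let $\CP_\K:=\conv\{zz^\top:z\in\K\}$. We call $\K$ \emph{$\kappa$-simple} if, for some $p,q$ with $p+q\le\kappa$, membership in $\K$ is determined by the signs of
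\begin{enumerate}
\item[(i)] finitely many linear forms,
\item[(ii)] $q$ quadratic forms, and
\item[(iii)] finitely many polynomials in $\Theta z$, where $\Theta:\R^e\to\R^p$ is a fixed linear map.
\end{enumerate}
A finite union of $\kappa$-simple cones has \emph{complexity at most $\kappa$}.
\end{definition}

For example, the product of a polyhedral cone, $q$ second-order cones of any dimensions, and an arbitrary semialgebraic cone of dimension $p$ has complexity at most $p+q$. The semidefinite cone $\CP_{\R^e}$ and the ordinary completely positive cone $\CP_{\R^e_+}$ have base cones of complexity zero. Moreover, $\CP_{\K}\times\CP_{\K'}$ is isomorphic to $\CP_{(\K\times 0)\cup(0\times\K')}$. A program with many conic blocks is thus charged only for its most complex block.

\begin{definition}\label{def:exact}
Let $V\subset\R^D$ be nonempty and closed, and let $\mathcal L$ be a class of quadratic polynomials. An \emph{exact formulation} of $(V,\mathcal L)$ over $\K$ consists of a set $\cF=\CP_\K\cap L$, where $L\subset\Sy^e$ is an affine subspace, and a linear map $f\mapsto\hat f$ from quadratic polynomials to affine functions on $\Sy^e$, with $\hat 1=1$, such that
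\[
\min_{Z\in\cF}\hat f(Z)=\min_{M\in V}f(M)\qquad\text{for all } f\in\mathcal L,
\]
with both minima attained.
\end{definition}

\begin{theorem}[Optimal base cones]\label{thm:main}
Let $1\le r<d$. Let $\kappa^*$ be the least complexity of a cone over which $\cM_r$ has an exact formulation for all strictly convex quadratic losses. Then
\[
\frac{r(d-r)}{32000}-1\;\le\;\kappa^*\;\le\;21\,r(d-r).
\]
The upper bound is realized by a product of at most $21\,r(d-r)$ second-order cones.
\end{theorem}

\begin{remark}[Scope]
We have not optimized the constants. The theorem concerns a single feasible set that serves all losses; if the feasible set could depend arbitrarily on the loss, one point would suffice. It makes no claim about the problem with neither regularization nor constraints. Attainment of the lifted minimum is part of the hypothesis, in line with the usual notion of a lift. For $r=d$ there is no rank constraint, and a semidefinite program is exact.
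\end{remark}

\begin{remark}[Semidefinite base cones]
The exactness proof of \citet{py26} uses only the convexity of the quadratic loss, and an optimal predictor lifts to an optimal point. Their feasible set is therefore an exact formulation in the sense of Theorem~\ref{thm:main}, of complexity $O((d_0+d_N)^2)$. Conversely, if the nonpolyhedral factors of a base cone are semidefinite cones of orders $s_i$, then $\sum_i s_i(s_i+1)/2\ge\kappa^*$. For $r=\lfloor d/2\rfloor$, this forces $\sum_i s_i=\Omega(d)$.
\end{remark}

The lower bound comes from a general obstruction. We say that $\cF\subset\Sy^e$ \emph{represents} a quartic form $F$ on $\R^\nu$ if there are an open ball $U\subset\R^\nu$, points $Z(\xi)\in\cF$, and affine functions $\varphi_a$ that are nonnegative on $\cF$, such that
\begin{equation}\label{eq:represent}
\varphi_a(Z(\xi))=F(\xi-a)\qquad\text{for all } a,\xi\in U .
\end{equation}

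\begin{theorem}[Obstruction to CP lifts]\label{thm:obstruction}
Let $\K$ have complexity at most $\kappa$, where $\kappa\ge1$, and let $L$ be an affine subspace. If $\CP_\K\cap L$ represents a quartic form $F$, then $F$ is a finite sum of nonnegative quartic forms of strength at most $2\kappa$.
\end{theorem}

We prove Theorem~\ref{thm:obstruction} in Section~\ref{sec:obstruction}. Section~\ref{sec:form} gives a nonnegative quartic in $O(\kappa)$ variables that is not such a sum, even after a small perturbation. Section~\ref{sec:embedding} places a perturbation of this form inside the rank constraint, which yields the lower bound in Theorem~\ref{thm:main}. The upper bound is proved in Section~\ref{sec:upper}, and further consequences appear in Section~\ref{sec:consequences}.

\subsection{Obstruction via Quartic Forms}\label{sec:obstruction}

\subsubsection{Facial Reduction}

Exact completely positive formulations typically have no strictly feasible point, so duality cannot be applied to them directly. We use facial reduction \citep{bw81} in the following form.

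\begin{lemma}\label{lem:facial}
Let $\cF=\CP_\K\cap L$ be nonempty. There are $t\ge0$ and $B_1,\dots,B_t\in\Sy^e$ such that, with $\K_0:=\K$ and $\K_i:=\{z\in\K_{i-1}:B_i[z]=0\}$:
\begin{enumerate}
\item[(a)] $B_i[\cdot]\ge0$ on $\K_{i-1}$, and $\langle B_i,\cdot\rangle=0$ on $L$;
\item[(b)] every affine function that is nonnegative on $\cF$ agrees on $L$ with $\langle B,\cdot\rangle+c$ for some $c\ge0$ and some $B$ with $B[\cdot]\ge0$ on $\K_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\cF=\CP_{\K_i}\cap L$ and that $L$ misses the relative interior of $\CP_{\K_i}$. Then some affine function $\langle B_{i+1},\cdot\rangle-c$ vanishes on $L$ and is positive on that relative interior \citep[Theorem~11.2]{rock70}. Since $L$ meets $\CP_{\K_i}$, the number $c$ is the minimum of a linear function on a cone, so $c=0$. This gives (a). Moreover, $\cF=\CP_{\K_{i+1}}\cap L$, and $\CP_{\K_{i+1}}$ has smaller dimension than $\CP_{\K_i}$.

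The process therefore stops at a cone $\CP_{\K_t}$ whose relative interior meets $L$. Let $\varphi$ be affine and nonnegative on $\cF$. By Lagrange duality \citep[Theorem~28.2]{rock70}, adding to $\varphi$ a suitable affine function that vanishes on $L$ makes it nonnegative on all of $\CP_{\K_t}$. This is (b).
\end{proof}

The cone $\K_t$ is cut out by $t$ additional quadrics, and we have no bound on $t$ in terms of $\kappa$. It may also be singular at every point that the lift uses. The next step removes both difficulties.

\subsubsection{Regular Charts}

Let $z:U\to\R^e$ be a map and let $S\subset\R^e$. A \emph{chart of $z$ in $S$} consists of a nonempty open set $U'\subset U$, an open set $O\subset U'\times\R^s$, and smooth maps
\[
\bar\eta:U'\to\R^s,\qquad \Phi:U'\to\R^{e\times s},\qquad Q=(Q_1,\dots,Q_q):U'\to(\Sy^s)^q,
\]
such that the set $\cZ:=\{(\xi,\eta)\in O: Q_j(\xi)[\eta]=0 \text{ for all } j\}$ satisfies
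\[
(\xi,\bar\eta(\xi))\in\cZ \ \text{ and }\ z(\xi)=\Phi(\xi)\bar\eta(\xi)\quad\text{for }\xi\in U',
\qquad\quad
\Phi(\xi)\eta\in S\quad\text{for }(\xi,\eta)\in\cZ .
\]
The \emph{cost} of the chart is $q$ plus the maximal rank of the derivative $D(\Phi,Q)$. The chart is \emph{regular} if this rank is constant and the vectors $Q_1(\xi)\bar\eta(\xi),\dots,Q_q(\xi)\bar\eta(\xi)$ are linearly independent for every $\xi\in U'$. A chart can be restricted to any nonempty open subset of $U'$ without increasing its cost.

\begin{lemma}\label{lem:chart}
Let $\K$ have complexity at most $\kappa$, and let $\K_t$ be as in Lemma~\ref{lem:facial}. Every semialgebraic map $z$ from an open ball $U$ to $\K_t$ has a regular chart in $\K_t$ of cost at most $\kappa$.
\end{lemma}

\begin{proof}
\emph{Step 1: a chart in $\K$.}
After shrinking $U$, the map $z$ is smooth, it takes values in one $\kappa$-simple piece of $\K$, and each function in the description of that piece has constant sign on $z(U)$. Let $E$ be the common kernel of those linear forms in the description that vanish on $z(U)$. Write $E=E^0\oplus E^1$ with $E^0=E\cap\ker\Theta$, so that $\dim E^1\le p$, and split $z=z^0+z^1$ accordingly. For $\eta=(\eta_0,\eta')\in\R\times E^0$, put
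\[
\Phi(\xi)\eta=\eta_0z^1(\xi)+\eta',\qquad \bar\eta(\xi)=(1,z^0(\xi)).
\]
Let the $Q_j$ be the matrices $\Phi^\top A\Phi$, where $A$ runs over the quadratic forms in the description that vanish on $z(U)$. Let $O$ be the set on which $\eta_0>0$ and the remaining linear and quadratic forms have the same nonzero signs at $\Phi(\xi)\eta$ as on $z(U)$.

For $(\xi,\eta)\in\cZ$, the point $\Phi(\xi)\eta/\eta_0$ has the same image under $\Theta$ as $z(\xi)$, and all the linear and quadratic forms have the same signs at these two points. Hence $\Phi(\xi)\eta\in\K$. Since $(\Phi,Q)$ is a smooth function of $z^1\in E^1$, the cost is at most $\kappa$.

\emph{Step 2: a minimal chart.}
Among all charts of $z$ in $\K$ of cost at most $\kappa$, choose one with $s$ minimal and, subject to this, with $q$ minimal. We claim the following.
\begin{enumerate}
\item[$(*)$] Let $B\in\Sy^e$ be constant, let $\lambda_1,\dots,\lambda_q$ be smooth on a nonempty open subset of $U'$, and put $P=\Phi^\top B\Phi+\sum_j\lambda_jQ_j$. If $P\bar\eta=0$ on this subset, then $P=0$ on it.
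\end{enumerate}
Suppose not. Restrict to an open set on which $P$ has constant positive rank and the derivatives $D(\Phi,Q)$ and $D(\Phi,Q,\lambda)$ have constant ranks $p'$ and $p'+\rho$. Shrink it so that one fixed minor of $P$ of order $\rank P$ is nonzero. Cramer's rule then gives a matrix $\Psi(\xi)$, which is a smooth function of $P(\xi)$, whose columns form a basis of $\ker P(\xi)$.

Differentiate $P\Psi=0$ at $\xi$ in a direction $\delta\in\ker D(\Phi,Q)(\xi)$, and multiply on the left by $\Psi^\top$. Since $\Psi^\top P=0$, we obtain
\[
\sum_{j=1}^q(\partial_\delta\lambda_j)\,\Psi^\top Q_j\Psi=0 .
\]
As $\delta$ varies, the vectors $\partial_\delta\lambda$ fill a subspace of $\R^q$ of dimension $\rho$. The matrices $\Psi^\top Q_j\Psi$ therefore span a space of dimension at most $q-\rho$. After further shrinking, a fixed subfamily $Q'$ with at most $q-\rho$ members spans this space at every $\xi$.

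Write $\bar\eta=\Psi\bar\eta'$, and let $O'=\{(\xi,\eta'):(\xi,\Psi(\xi)\eta')\in O\}$. Then $(O',\bar\eta',\Phi\Psi,Q')$ is a chart of $z$ in $\K$. The pair $(\Phi\Psi,Q')$ is a smooth function of $(\Phi,Q,\lambda)$, so the cost is at most
\[
(q-\rho)+(p'+\rho)\le\kappa .
\]
In other words, each new parameter is paid for by the loss of a quadric. The new chart has smaller $s$, a contradiction. This proves $(*)$.

\emph{Step 3: regularity.}
Shrink $U'$ so that $D(\Phi,Q)$ and the family $(Q_j\bar\eta)_j$ have constant rank. If this family were dependent, then locally one $Q_j\bar\eta$ would be a combination of the others with smooth coefficients. By $(*)$ with $B=0$, the matrix $Q_j$ would be the same combination of the other matrices. It could then be dropped, contradicting the minimality of $q$. So the chart is regular.

\emph{Step 4: the chart lies in $\K_t$.}
Suppose that it is a chart in $\K_{i-1}$. Since $B_i[z(\xi)]=0$, the point $\bar\eta(\xi)$ is a local minimizer of $\eta\mapsto B_i[\Phi(\xi)\eta]$ subject to $Q_j(\xi)[\eta]=0$ for all $j$. By regularity there are unique, and hence smooth, multipliers with
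\[
\Big(\Phi^\top B_i\Phi+\sum_j\lambda_jQ_j\Big)\bar\eta=0 .
\]
By $(*)$, the matrix in parentheses vanishes. Thus $B_i[\Phi(\xi)\eta]=0$ on all of $\cZ$, and the chart is a chart in $\K_i$. Induction on $i$ completes the proof.
\end{proof}

\subsubsection{Fourth-Order Expansion}

\begin{lemma}\label{lem:taylor}
Let $z$ have a regular chart in $S$ of cost at most $\kappa$, where $\kappa\ge1$, and let $a\in U'$. Suppose that $B[\cdot]\ge0$ on $S$ and that $B[z(\xi)]=O(\|\xi-a\|^4)$. Then the quartic Taylor term of $B[z(\cdot)]$ at $a$ is a sum of nonnegative quartic forms of strength at most $2\kappa$.
\end{lemma}

\begin{proof}
Let $p$ be the rank of $D(\Phi,Q)$, so that $p+q\le\kappa$. By the constant rank theorem, there are local coordinates on $U'$, centered at $a$, in which $(\Phi,Q)$ depends only on the first $p$ coordinates $\theta_1,\dots,\theta_p$. Let $\chi$ consist of all these local coordinates together with $\eta-\bar\eta(a)$.

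By regularity, $\cZ$ is a manifold of codimension $q$ near $\chi=0$. The function $B[\Phi\eta]$ is nonnegative on $\cZ$ and vanishes at $\chi=0$. Hence there are constants $\lambda_j$ such that
\[
\Lambda(\chi):=B[\Phi\eta]+\sum_j\lambda_jQ_j[\eta]
\]
has value and gradient zero at $\chi=0$. Let $\Lambda_2[\chi]$ be its quadratic Taylor term. On the subspace $\theta=0$, the function $\Lambda$ is a polynomial of degree at most two, so it equals $\Lambda_2[\chi]$ there. Hadamard's lemma gives
\[
\Lambda(\chi)=\Lambda_2[\chi]+\sum_{i=1}^p\theta_iR_i(\chi),\qquad R_i \text{ smooth},\quad R_i=O(\|\chi\|^2).
\]
Parametrize $\cZ$ over its tangent space $T$ at $0$ by $\chi=\tau+\sum_{j=1}^q\sigma_j(\tau)n_j$, where $\tau\in T$, the $n_j$ form a basis of $T^\perp$, and $\sigma_j=O(\|\tau\|^2)$. Then
\[
\Lambda_2[\chi]=\Lambda_2[\tau]+\sum_{j=1}^q\sigma_j\cdot n_j^\top\Lambda_2(\tau+\chi).
\]
The restriction $h$ of $B[\Phi\eta]$ to $\cZ$, which is also the restriction of $\Lambda$, therefore has the form
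\begin{equation}\label{eq:normal}
h(\tau)=H[\tau]+\sum_{j=1}^{p+q}\alpha_j(\tau)\beta_j(\tau),
\qquad \alpha_j=O(\|\tau\|),\quad \beta_j=O(\|\tau\|^2),
\end{equation}
with $\alpha_j,\beta_j$ smooth. Since $h\ge0$, we have $H\succeq0$.

Let $h_3$ and $h_4$ be the cubic and quartic Taylor terms of $h$. Let $\mathcal I$ be the ideal generated by the linear Taylor terms of the $\alpha_j$ and the quadratic Taylor terms of the $\beta_j$. It has at most $2\kappa$ generators. By \eqref{eq:normal} and the product rule, $h_4$ and all entries of $\nabla h_3$ lie in $\mathcal I$.

For $v\in\ker H$, $v'\in T$ and small real $\varepsilon$,
\[
0\le h(\varepsilon v+\varepsilon^2v')=\varepsilon^3h_3(v)+\varepsilon^4E(v,v')+O(|\varepsilon|^5),
\qquad
E(v,v'):=H[v']+\langle\nabla h_3(v),v'\rangle+h_4(v).
\]
Hence $h_3(v)=0$ and $E(v,v')\ge0$. In particular, $\nabla h_3(v)$ lies in the range of $H$. Completing the square with the pseudoinverse $H^+$ gives
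\begin{equation}\label{eq:square}
E(v,v')=H\big[v'+\tfrac12H^+\nabla h_3(v)\big]+G_0(v),
\qquad
G_0:=h_4-\tfrac14H^+[\nabla h_3].
\end{equation}
On $\ker H$ we have $G_0(v)=\min_{v'}E(v,v')\ge0$. Since $G_0\in\mathcal I$, its strength is at most $2\kappa$.

Finally, $B[z(\xi)]=h(\tau(\xi))$ for a smooth map $\tau(\xi)=\tau_1+\tau_2+O(\|\xi-a\|^3)$, where $\tau_i$ is homogeneous of degree $i$ in $\xi-a$. The quadratic term $H[\tau_1]$ vanishes by assumption, so $\tau_1$ takes values in $\ker H$. The quartic term is then $E(\tau_1,\tau_2)$. By \eqref{eq:square}, it is the nonnegative form $G_0\circ\tau_1$ plus a sum of squares of quadratic forms. Each square has strength at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $J=e(e+1)/2$. Consider the tuples $(\xi,z_1,\dots,z_J)\in U\times\K^J$ for which $Z=\sum_iz_iz_i^\top$ lies in $L$ and satisfies $\varphi_a(Z)=F(\xi-a)$ for all $a\in U$. These equations are polynomial of bounded degree, so finitely many of them suffice and the set of tuples is semialgebraic. By \eqref{eq:represent} and Carath\'eodory's theorem, it projects onto $U$. Choose a semialgebraic section $z_1(\xi),\dots,z_J(\xi)$.

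Applying Lemma~\ref{lem:facial}(a) to $B_1,\dots,B_t$ in turn shows that every $z_i(\xi)$ lies in $\K_t$. Apply Lemma~\ref{lem:chart} to $z_1,\dots,z_J$ on successively smaller balls, and pick a point $a$ in the domains of all $J$ charts. Lemma~\ref{lem:facial}(b), applied to $\varphi_a$, gives
\[
F(\xi-a)=c+\sum_{i=1}^JB[z_i(\xi)],
\]
where $c\ge0$ and $B[\cdot]\ge0$ on $\K_t$. All terms on the right are nonnegative, so $c=0$ and each term is $O(\|\xi-a\|^4)$. Taking quartic Taylor terms at $a$ and using Lemma~\ref{lem:taylor} proves the theorem.
\end{proof}

\subsection{A Quartic Form Requiring High Strength}\label{sec:form}

Fix $\kappa\ge1$ and put $m:=8\kappa+2$. For $\xi=(x,y)\in\R^m\times\R^m$, with indices modulo $m$, define
\begin{equation}\label{eq:choi}
u_i=x_iy_i,\qquad w_i=x_{i+1}y_i,\qquad
F_m(\xi)=(m-1)\sum_{i}u_i^2+\sum_iw_i^2-\Big(\sum_iu_i\Big)^2 .
\end{equation}
This is a generalized Choi form. Its nonnegativity is known \citep{tt88}, and we include the short proof.

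\begin{proposition}\label{prop:choi}
The form $F_m$ is nonnegative. No quartic form in some neighborhood of $F_m$ is a sum of nonnegative quartic forms of strength at most $2\kappa$.
\end{proposition}

\begin{proof}
\emph{Nonnegativity.} By continuity we may assume that all $x_i\ne0$. Put $t_i=|x_{i+1}/x_i|$, so that $\prod_it_i=1$. The Cauchy--Schwarz and AM--GM inequalities give
\[
\sum_i\frac{t_i^2}{m-1+t_i^2}\ge\frac{\sum_it_i^2+\sum_{i\ne j}t_it_j}{\sum_it_i^2+m(m-1)}\ge1,
\qquad\text{that is,}\qquad
\sum_i\frac{1}{m-1+t_i^2}\le1 .
\]
By Cauchy--Schwarz again, $(\sum_iu_i)^2\le\sum_i(m-1+t_i^2)u_i^2$. Since $t_i^2u_i^2=w_i^2$, this says that $F_m\ge0$.

\emph{Forms below $F_m$.} Let $G$ be a quartic form with $0\le G\le F_m$. Then the Newton polytope of $G$ is contained in that of $F_m$ \citep{reznick78}. So each exponent vector of $G$ is a nonnegative combination of the exponent vectors of the monomials $u_i$ and $w_i$. The latter are the columns of the incidence matrix of the even cycle $x_1,y_1,x_2,y_2,\dots,x_m,y_m$. This matrix is totally unimodular, so the combination can be chosen integral. Hence $G=g(u,w)$ for a quadratic form
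\[
g(u,w)=A[u]+2u^\top Bw+C[w].
\]

At a point with $x=y\in\{\pm1\}^m$ we have $u=\mathbf 1$, and $w$ can be any element of $\Omega:=\{w\in\{\pm1\}^m:\prod_iw_i=1\}$. The form $F_m$ vanishes at these points, and hence so do $G$ and $\nabla G$. The equations $y_i\partial_{y_i}G=0$ and $x_i\partial_{x_i}G=0$ read
\[
\partial_{u_i}g+w_i\partial_{w_i}g=0,\qquad \partial_{u_i}g+w_{i-1}\partial_{w_{i-1}}g=0\qquad\text{at }(\mathbf 1,w),\ w\in\Omega.
\]
Thus $w_i\partial_{w_i}g(\mathbf 1,w)$ does not depend on $i$. It equals $2\mu(w)$, where $\mu(w):=-\frac12\partial_{u_1}g(\mathbf 1,w)$ is affine in $w$. Since $w_i^2=1$, this means that
\[
B^\top\mathbf 1+Cw=\mu(w)\,w\qquad\text{for all } w\in\Omega .
\]
As $m\ge5$, the squarefree monomials of degree at most two are distinct characters of the group $\Omega$, and so they are linearly independent on $\Omega$. Comparing the terms of degree two shows that $\mu$ is constant. Comparing the terms of degree one then gives $C=\mu I$.

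Let $S$ be the subspace on which $x_i=y_{i+1}=0$ and $x_{i+1}=y_i$ for all odd $i$. It has dimension $m/2=4\kappa+1$, with coordinates $y_i$ for odd $i$. On $S$ we have $u=0$, $w_i=y_i^2$ for odd $i$, and $w_i=0$ for even $i$. Therefore
\begin{equation}\label{eq:fermat}
G|_S=\mu\sum_{i\text{ odd}}y_i^4 .
\end{equation}

\emph{Separation.} Let $\Gamma$ be the set of nonnegative quartic forms $G$ for which $G|_S$ has a nonzero complex critical point. It is a closed cone, by compactness of the complex unit sphere. Its elements with mean one on the real unit sphere form a compact base, so $\conv\Gamma$ is closed as well.

Every nonnegative form $G=\sum_{j\le2\kappa}a_jb_j$ of strength at most $2\kappa$ belongs to $\Gamma$. Indeed, the $4\kappa$ forms $a_j|_S,b_j|_S$ in $4\kappa+1$ variables have a common nonzero complex zero, and this is a critical point of $G|_S$.

On the other hand, if $G\in\Gamma$ and $G\le F_m$, then $\mu=0$ in \eqref{eq:fermat}, so $G|_S=0$. Since $F_m|_S\ne0$, we conclude that $F_m\notin\conv\Gamma$. The complement of $\conv\Gamma$ is the required neighborhood.
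\end{proof}

\subsection{Embedding into the Rank Constraint}\label{sec:embedding}

We first show that an exact formulation can be restricted to an affine section without changing its base cone.

\begin{lemma}\label{lem:section}
Let $\cF$ be an exact formulation of $V$ for all strictly convex quadratics. Let $\cA$ be an affine subspace that meets $V$, let $\delta$ be the squared distance to $\cA$, and put $\cF':=\{Z\in\cF:\hat\delta(Z)=0\}$. Then:
\begin{enumerate}
\item[(a)] for each $M_0\in V\cap\cA$, there is $Z\in\cF'$ with $\hat f(Z)=f(M_0)$ for all quadratics $f$;
\item[(b)] if a convex quadratic $f$ is nonnegative on $V\cap\cA$, then $\hat f$ is nonnegative on $\cF'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f$ is convex and nonnegative on $V$, then $\hat f\ge0$ on $\cF$. This follows by applying exactness to $f+\varepsilon\|M\|^2$ and letting $\varepsilon\to0$.

(a) Let $Z$ be optimal for the loss $\|M-M_0\|^2$. By the preceding observation, the bilinear form $(\ell,\ell')\mapsto\widehat{\ell\ell'}(Z)$ on affine functions is positive semidefinite. Its diagonal values at the coordinates of $M-M_0$ sum to zero, so these coordinates lie in its kernel. Hence $\hat f(Z)=f(M_0)$ for every quadratic $f$. In particular, $\hat\delta(Z)=0$.

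(b) For $\varepsilon>0$, the function $g=f+\varepsilon(1+\|M\|^2)$ is coercive, and it is positive on $V\cap\cA$. The set $\{M\in V:g(M)\le0\}$ is thus compact and disjoint from $\cA$. So $g+R\delta\ge0$ on $V$ for large $R$, and therefore $\hat g\ge0$ on $\cF'$. Let $\varepsilon\to0$.
\end{proof}

Next we show that one rank constraint can enforce many matrix products, whether $r$ is small or close to $d$.

\begin{lemma}\label{lem:products}
Let $b,s$ be positive integers with $s\le\min\{r,d-r\}$ and $5bs\le\max\{r,d-r\}$. Then
\[
\mathcal P_{b,s}:=\{(A_l,B_l,C_l)_{l=1}^b : A_l,B_l,C_l\in\R^{s\times s},\ C_l=A_lB_l\}
\]
is an affine image of an affine section of $\cM_r$.
\end{lemma}

\begin{proof}
Suppose that $r\le d-r$. Stack the $A_l$ vertically into $A\in\R^{bs\times s}$ and the $B_l$ horizontally into $B\in\R^{s\times bs}$. The matrix $\left[\begin{smallmatrix}I_s&B\\A&C\end{smallmatrix}\right]$ has rank at most $s$ exactly when $C=AB$, and then the diagonal blocks of $C$ are the products $A_lB_l$. Its direct sum with $I_{r-s}$ has order $r+bs\le d$, and we pad it with zeros.

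Suppose that $r>d-r$. Let $P_1=[\,C_1\ \ {-A_1}\ \cdots\ C_b\ \ {-A_b}\,]$, and let $P_2$ be block diagonal with blocks $\left[\begin{smallmatrix}I_s\\B_l\end{smallmatrix}\right]$. The blocks of $P_1P_2$ are the matrices $C_l-A_lB_l$. The matrix
\[
\begin{bmatrix}
I_{2bs}&-P_2&0&0\\
0&I_{bs}&-P_2^\top&0\\
0&0&I_{2bs}&P_1^\top\\
P_1&0&0&0
\end{bmatrix}
\]
is affine in $(A_l,B_l,C_l)_l$. Its leading block of order $5bs$ is invertible, with Schur complement $-(P_1P_2)(P_1P_2)^\top$. It therefore has rank at most $5bs$ exactly when $P_1P_2=0$. Its direct sum with $I_{r-5bs}$ has order $r+s\le d$, and we again pad with zeros.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\kappa=\kappa^*+1$ and $m=8\kappa+2$. Since $3200m\le32000(\kappa^*+1)$, it suffices to derive a contradiction from $r(d-r)\ge3200m$.

Write $r_-\le r_+$ for the two numbers $r$ and $d-r$. Put $s=\lceil r_-/20\rceil$ and $b=\lfloor r_+/(10s)\rfloor$. As $r_+\ge20$, we have $s\le r_+/10$. Hence $b\ge r_+/(20s)$ and
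\[
bs^2\ge r_-r_+/400\ge8m .
\]
Lemma~\ref{lem:products} applies to $\mathcal P_{2b,s}$.

Let $\omega(\xi)\in\R^{4m}$ list the products $u_i$, $w_i$, $x_i^2$ and $y_i^2$. For small $\gamma>0$, the form $F_m+\gamma\sum_i(x_i^4+y_i^4)$ is positive definite and lies in the interior of the neighborhood in Proposition~\ref{prop:choi}. It equals $\psi\circ\omega$ for a quadratic form $\psi$.

We approximate $\omega$ by matrix products, following \citet{strassen87}. Given linear forms $\alpha_{ik},\beta_{ik}$ in $\xi$ for $i,k\ge0$ with $i+k<s$, and zero for all other indices, define $s\times s$ matrices by
\[
A_{ik}=\varepsilon^{k^2+2ik}\alpha_{ik},\qquad B_{kj}=\varepsilon^{-2kj}\beta_{j-k,k},\qquad 0\le i,j,k<s.
\]
For $j\ge i$ we obtain
\[
\varepsilon^{(i-j)^2}(AB)_{ij}=\sum_k\varepsilon^{(i+k-j)^2}\alpha_{ik}\beta_{j-k,k}=\alpha_{i,j-i}\,\beta_{i,j-i}+O(\varepsilon).
\]
One matrix product thus approximates $s(s+1)/2$ prescribed products of linear forms. Since $bs^2/2\ge4m$, we obtain from $b$ matrix products a homogeneous quadratic map $\omega_\varepsilon$ whose coefficients tend to those of $\omega$. Fix $\varepsilon>0$ so small that $F:=\psi\circ\omega_\varepsilon$ is still positive definite and still lies in the neighborhood.

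In the other $b$ products, place the $6m$ entries of $(\xi,\omega_\varepsilon(\xi))$ in the matrices $A_l$, fill the remaining positions with zeros, and set $B_l=A_l^\top$. Then $\sum_l\tr C_l=\|\xi\|^2+\|\omega_\varepsilon(\xi)\|^2$. All these prescriptions are linear equations on $\mathcal P_{2b,s}$. Consequently, there is an affine subspace $\cA$ such that
\[
\Sigma:=\big\{\big(\xi,\ \omega_\varepsilon(\xi),\ \|\xi\|^2+\|\omega_\varepsilon(\xi)\|^2\big):\xi\in\R^{2m}\big\}
\]
is an affine image of $\cM_r\cap\cA$.

For $a\in\R^{2m}$, consider the quadratic
\[
f_a(\xi,\zeta,t)=\psi\big(\zeta-D\omega_\varepsilon(a)\xi+\omega_\varepsilon(a)\big)+\mu_a\big(\|\xi\|^2+\|\zeta\|^2-t\big),
\]
with $\mu_a$ large enough that $f_a$ is convex. On $\Sigma$ it equals $F(\xi-a)\ge0$. Composing with the affine map, we regard $f_a$ as a convex quadratic in $M$ that is nonnegative on $\cM_r\cap\cA$.

Apply Lemma~\ref{lem:section} to a formulation of complexity $\kappa^*$. Part (a) supplies the points $Z(\xi)\in\cF'$, and part (b) shows that $\varphi_a:=\hat f_a$ is nonnegative on $\cF'$. So $\cF'$ represents $F$. By Theorem~\ref{thm:obstruction}, $F$ is a sum of nonnegative forms of strength at most $2\kappa$, which contradicts Proposition~\ref{prop:choi}.
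\end{proof}

\subsection{Second-Order Cone Lifting}\label{sec:upper}

The next lemma is a variant of the constructions of \citet{bd12} and \citet{bmp16}. We give the proof in order to count the cones.

\begin{lemma}\label{lem:soc}
Let $S$ be a nonempty compact set defined by linear constraints and $\ell$ quadratic equations. Let $\K$ be a product of $2\ell+1$ second-order cones of suitable dimensions and one half-line for each linear inequality. Then the convex cone generated by $\{(1,x)(1,x)^\top:x\in S\}$ is a linear image of a linear section of $\CP_\K$.
\end{lemma}

\begin{proof}
After adding one coordinate and the equation $\|x\|^2=\rho^2$ for a large $\rho$, we may assume that $S$ lies on a sphere. Replace this equation by $\|x\|\le\rho$. Replace each original quadratic equation $g_j(x)=0$ by the two inequalities
\[
\pm g_j(x)+\mu(\|x\|^2-\rho^2)\le0,
\]
which define ellipsoids for large $\mu$. The resulting compact convex set $C$ meets the sphere exactly in $S$.

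The cone $\mathbb D=\{(t,tx):t\ge0,\ x\in C\}$ is linearly isomorphic to $\K\cap E$ for a subspace $E$. If $\Pi$ is the orthogonal projector onto $E^\perp$, then $\CP_{\K\cap E}=\{Z\in\CP_\K:\langle\Pi,Z\rangle=0\}$. Finally, the quadratic form $(t,x')\mapsto\rho^2t^2-\|x'\|^2$ is nonnegative on $\mathbb D$ and vanishes exactly on the rays over $S$. Setting its linearization to zero leaves the required cone.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
After transposing, we may assume that $M$ has $d$ columns $M_1,\dots,M_d$. We show that
\[
T:=\{(t,M):t^2+\|M\|^2=1,\ \rank M\le r\}
\]
is a projection of a compact set defined by linear equations and at most $10\,r(d-r)$ quadratic equations.

Suppose that $r\le d/2$. Then $\rank M\le r$ if and only if there are matrices $U,V$ with $r$ columns such that
\[
U^\top U=I_r,\qquad V=M^\top U,\qquad \|V\|^2=\|M\|^2 .
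\]
Indeed, the first two conditions give $\|M\|^2-\|V\|^2=\|M-UU^\top M\|^2$. Together with the normalization in $T$, these are $r(r+1)/2+dr+2\le5\,r(d-r)$ equations.

Suppose that $r>d/2$, and put $c=d-r$. Then $\rank M\le r$ if and only if $MU=0$ for some $U\in\R^{d\times c}$ with $U^\top U=I_c$. Introduce the vectors $v_{ij}=U_{ij}M_i$, so that $MU=0$ becomes the linear system $\sum_iv_{ij}=0$. Whatever the length of $M_i$, the relation $v_{ij}=U_{ij}M_i$ is enforced by four scalar equations in two new variables:
\[
\gamma_{ij}=\|M_i\|^2,\qquad \beta_{ij}=\langle v_{ij},M_i\rangle,\qquad \beta_{ij}=U_{ij}\gamma_{ij},\qquad \|v_{ij}\|^2=U_{ij}\beta_{ij}.
\]
These imply $\|v_{ij}-U_{ij}M_i\|^2=0$. The total is $1+c(c+1)/2+4dc\le10\,rc$ equations. In both cases all variables are bounded.

By Lemma~\ref{lem:soc}, the convex cone generated by the tensors $(t,M)\otimes(t,M)$ with $(t,M)\in T$ is a linear image of a linear section of $\CP_\K$, where $\K$ is a product of at most $21\,r(d-r)$ second-order cones. Let $\cF$ be the part of this section on which the entry corresponding to $t^2$ equals one. Let $\hat f$ be the linearization of the quadratic form $t^2f(M/t)$.

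For strictly convex $f$, a generator with $t\ne0$ contributes at least $t^2\min_{\cM_r}f$, and a generator with $t=0$ contributes a nonnegative amount. So $\hat f\ge\min_{\cM_r}f$ on $\cF$. Equality holds at a preimage of $(1,M^*)\otimes(1,M^*)$, where $M^*$ is a minimizer.
\end{proof}

\subsection{Constrained Training and General Quadratic Programs}\label{sec:consequences}

For each fixed width, the order $\Theta(d)$ persists without any regularizer once the predictor is linearly constrained.

\begin{corollary}[Constrained training]\label{cor:constrained}
Let $1\le r<d$. For every affine subspace $\cA$ that meets $\cM_r$, the set $\cM_r\cap\cA$ has an exact formulation for all strictly convex quadratic losses over a product of at most $21\,r(d-r)$ second-order cones. If $\kappa\ge1$ and $d-r\ge32\kappa+8$, then for some $\cA$ there is no exact formulation of complexity at most $\kappa$, even for the losses $\|M-Y\|^2$ alone.
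\end{corollary}

\begin{proof}
For the first claim, add the homogenized equations of $\cA$ to the definition of $T$ in Section~\ref{sec:upper}.

For the second claim, let $m=8\kappa+2$. Take $M$ to be the direct sum of $I_{r-1}$, a zero block, and a symmetric matrix $M'$ of order $4m+1$ whose first diagonal entry is one. This fits because $r+4m\le d$. Then $\rank M\le r$ means that $M'=\zeta\zeta^\top$ for some $\zeta=(1,x,y,u,w)$. The relations $u_i=x_iy_i$ and $w_i=x_{i+1}y_i$ are linear in $M'$, and we include them in $\cA$. For each $a$, the function $F_m(\xi-a)$ is a quadratic form in $\zeta$. It is therefore an affine function $f_a$ of $M$ that is nonnegative on $\cM_r\cap\cA$.

Let $\cF$ be exact for the losses $\|M-Y\|^2$. Up to an additive constant, $f_a+\varepsilon\|M\|^2$ is a positive multiple of such a loss. Letting $\varepsilon\to0$ gives $\hat f_a\ge0$ on $\cF$. For $M_0\in\cM_r\cap\cA$, let $Z$ be optimal for $\|M-M_0\|^2$. The lifted value of $\|M-M_0-\Delta\|^2$ at $Z$ is
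\[
\|\Delta\|^2-2\langle\Delta,\hat M(Z)-M_0\rangle,
\]
where $\hat M$ is taken entrywise. This is nonnegative for all $\Delta$, so $\hat M(Z)=M_0$. Hence $\cF$ represents $F_m$, and Theorem~\ref{thm:obstruction} and Proposition~\ref{prop:choi} show that its complexity exceeds $\kappa$.
\end{proof}

Say that a convex set has a \emph{CP lift over $\K$} if it is an affine image of an affine section of $\CP_\K$. By Lemma~\ref{lem:soc}, the lifted convex hull of a bounded quadratic program with $\ell$ quadratic equations has a CP lift of complexity at most $2\ell+1$. Linear growth is necessary.

\begin{corollary}[Quadratic constraints]\label{cor:qcqp}
Let $\kappa\ge1$ and $m=8\kappa+2$. The set
\[
C_\kappa:=\conv\big\{\zeta\zeta^\top:\ \zeta=(1,x,y,u,w),\ \ x,y\in[-1,1]^m,\ \ u_i=x_iy_i,\ \ w_i=x_{i+1}y_i\big\},
\]
which involves $16\kappa+4$ bilinear equations, has no CP lift over a cone of complexity at most $\kappa$.
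\end{corollary}

\begin{proof}
The function $F_m(\xi-a)$ is linear in $\zeta\zeta^\top$ and nonnegative on $C_\kappa$. Any lift of $C_\kappa$ therefore represents $F_m$. Apply Theorem~\ref{thm:obstruction} and Proposition~\ref{prop:choi}.
\end{proof}

Finally, we classify the families of symmetric base cones that can express all compact convex semialgebraic sets. A symmetric cone is a product of half-lines, second-order cones of dimension at least three, which have rank two, and cones of positive semidefinite Hermitian matrices of rank at least three over the reals, complex numbers, quaternions or octonions \citep{fk94}. Let $\rho(\K)$ be the sum of the ranks of the factors other than half-lines.

\begin{corollary}[Universal base cones]\label{cor:universal}
Let $\mathfrak K$ be a family of symmetric cones. Every compact convex semialgebraic set has a CP lift over some member of $\mathfrak K$ if and only if $\rho$ is unbounded on $\mathfrak K$.
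\end{corollary}

\begin{proof}
($\Rightarrow$) A second-order cone is described by one quadratic form and one linear form. A matrix factor of rank $k$ has dimension at most $4k^2$. So $\K$ has complexity at most $4\rho(\K)^2$. If $\rho$ is bounded on $\mathfrak K$, then Corollary~\ref{cor:qcqp} gives a set with no lift.

($\Leftarrow$) Linear sections and linear images of a base cone induce linear sections and linear images of its completely positive cone. A factor of rank $k\ge2$ has $(\Sy^2_+)^{\lfloor k/2\rfloor}$ as a linear section, up to isomorphism. Every second-order cone is a linear image of a linear section of a power of $\Sy^2_+$ \citep{btn01}. It thus suffices to find a lift over some product of second-order cones.

A compact semialgebraic set can be written as $\{x:\max_i\min_jg_{ij}(x)\ge0\}$ with finitely many polynomials $g_{ij}$ \citep[Theorem~2.7.2]{bcr98}. Introduce a variable for each product needed to evaluate the $g_{ij}$. Express maxima and minima through absolute values, and encode $s=|t|$ by $s^2=t^2$ and $s=\sigma^2$. Replace the final inequality by an equation with a squared slack variable. The set is now a projection of a compact set defined by quadratic equations, and Lemma~\ref{lem:soc} gives the lift.
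\end{proof}

\section{Conclusion}

The base cone of an exact completely positive formulation of linear network training has optimal complexity $\Theta(r(d-r))$. Depth and sample size can be removed by lifting, but the cost of the bottleneck cannot be traded for more variables, more blocks or more linear inequalities. The underlying reason is that a base cone of complexity $\kappa$ represents only sums of nonnegative quartics of strength at most $2\kappa$, no matter how degenerate the formulation is.

Several questions remain open. Our argument does not cover formulations whose optimal value is approached but not attained, nor formulations with blocks in the dual copositive cones. We also do not know whether the order $r(d-r)$ is needed for narrower classes of losses, such as entrywise weighted least squares.

\small
\begin{thebibliography}{99}

\bibitem[Ananyan and Hochster(2020)]{ah20}
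T.~Ananyan and M.~Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.}, 33, 2020.

\bibitem[Averkov(2019)]{averkov19}
G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3, 2019.

\bibitem[Bai et~al.(2016)]{bmp16}
L.~Bai, J.~E. Mitchell, and J.-S. Pang. On conic QPCCs, conic QCQPs and completely positive programs. \emph{Math. Program.}, 159, 2016.

\bibitem[Ben-Tal and Nemirovski(2001)]{btn01}
A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26, 2001.

\bibitem[Bochnak et~al.(1998)]{bcr98}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Bodirsky et~al.(2022)]{bkt22}
M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

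\bibitem[Borwein and Wolkowicz(1981)]{bw81}
J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83, 1981.

\bibitem[Burer(2009)]{burer09}
S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120, 2009.

\bibitem[Burer and Dong(2012)]{bd12}
S.~Burer and H.~Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. \emph{Oper. Res. Lett.}, 40, 2012.

\bibitem[Choi(1975)]{choi75}
M.-D. Choi. Positive semidefinite biquadratic forms. \emph{Linear Algebra Appl.}, 12, 1975.

\bibitem[Faraut and Kor\'anyi(1994)]{fk94}
J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem[Fawzi(2019)]{fawzi19}
H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 175, 2019.

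\bibitem[Fawzi(2021)]{fawzi21}
H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Comm. Math. Phys.}, 386, 2021.

\bibitem[Fawzi et~al.(2022)]{fgpst22}
H.~Fawzi, J.~Gouveia, P.~A. Parrilo, J.~Saunderson, and R.~R. Thomas. Lifting for simplicity: concise descriptions of convex sets. \emph{SIAM Rev.}, 64, 2022.

\bibitem[Grigoriev and Pasechnik(2005)]{gp05}
D.~Grigoriev and D.~V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity}, 14, 2005.

\bibitem[Nishijima(2026)]{nishijima26}
M.~Nishijima. Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725, 2026.

\bibitem[Pilanci and Ergen(2020)]{pe20}
M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. In \emph{ICML}, 2020.

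\bibitem[Prakhya et~al.(2025)]{pby25}
K.~Prakhya, T.~Birdal, and A.~Yurtsever. Convex formulations for training two-layer ReLU neural networks. In \emph{ICLR}, 2025.

\bibitem[Prakhya and Yurtsever(2026)]{py26}
K.~Prakhya and A.~Yurtsever. Exact convex reformulations of linear neural networks via completely positive lifting. arXiv:2605.17692, 2026.

\bibitem[Reznick(1978)]{reznick78}
B.~Reznick. Extremal PSD forms with few terms. \emph{Duke Math. J.}, 45, 1978.

\bibitem[Rockafellar(1970)]{rock70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Scheiderer(2018)]{scheiderer18}
C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.

\bibitem[Strassen(1987)]{strassen87}
V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.}, 375/376, 1987.

\bibitem[Tanahashi and Tomiyama(1988)]{tt88}
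K.~Tanahashi and J.~Tomiyama. Indecomposable positive maps in matrix algebras. \emph{Canad. Math. Bull.}, 31, 1988.

\bibitem[Valiant(1979)]{valiant79}
L.~G. Valiant. Completeness classes in algebra. In \emph{STOC}, 1979.

\bibitem[van den Dries(1998)]{vdd98}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
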